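# A short proof of the sufficient condition for sample-based nonlinear detectability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krauss, Lopez and Müller gave a sufficient condition for a discrete-time system to remain detectable when its output is sampled irregularly with bounded gaps. It requires incremental input/output-to-state stability (i-IOSS), a $\mathcal K$-continuous output map, and that, after a fixed time, output differences be bounded by past input differences and past sampled output differences. The system is then sample-based i-IOSS, both with and without time discounting. We give a short, self-contained proof of this theorem. Its main step shows that the two sample-based properties are equivalent for such sampling schemes, without further assumptions on the system. This answers a question left open by those authors.

## I. Introduction

State estimators often have to work with measurements that arrive rarely and at uneven intervals, as happens with laboratory tests in medicine or with sensors that share a network. One then needs to know whether the available samples still determine the state asymptotically.

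When every output is measured, the usual nonlinear detectability notion is incremental input/output-to-state stability (i-IOSS) [2]. It underlies the stability theory of moving horizon estimation, see, e.g., [3]. Time-discounted versions, in which old data carry less weight, were studied in [4], [5], and i-IOSS is equivalent to its discounted version [4].

Krauss, Lopez and Müller [1] introduced sample-based counterparts of both properties. Their main result is that one condition on the sampled outputs makes an i-IOSS system with a $\mathcal K$-continuous output map both sample-based i-IOSS [1, Thm. 1] and sample-based time-discounted i-IOSS [1, Thm. 3]. Their proof of the second statement invokes the equivalence from [4], derives a discounted output bound by contradiction, and combines estimates on several time ranges. A separate argument shows that the two sample-based properties are equivalent under additional assumptions [1, Thm. 4]. The general case is posed as an open problem in [1, Sec. IV], and we are not aware of an earlier solution.

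In this paper, we prove the main result of [1], under its original hypotheses, in two steps. The undiscounted bound follows by iterating a single comparison function (Theorem 1). One induction then shows that any sample-based i-IOSS bound can be discounted (Theorem 2). The second step uses only that the gaps between samples are bounded and that the bound can be restarted at a sampling instant. It therefore also contains [1, Thm. 4] and settles the open problem. No external result is needed. In particular, we use neither the equivalence from [4], nor a Lyapunov function, nor Sontag's $\mathcal{KL}$-lemma.

Several ingredients have precedents. Splitting the time axis at $t^*$ and restarting at sampling instants are taken from [1]. For input-to-state stability, the passage from supremum bounds to fading-memory bounds goes back to Praly and Wang [6] and Grüne [7], [8]; see [9] for a recent semi-global incremental result. Building a decay rate from a sequence of levels and passage times is a familiar device in that theory, cf. [8], and our rate has the form known from Sontag's lemma [10]. Our contribution is to turn this device into a short induction that needs restarts only at sampling instants.

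Section II fixes the notation. Sections III and IV contain the two steps of the proof. Section V gives an example, and Section VI concludes.

## II. Preliminaries and Setup

We study the system

$$x(t+1)=f(x(t),w(t)),\qquad y(t)=h(x(t)),\tag{1}$$

with state $x\in\mathbb R^n$, input $w\in\mathbb R^q$ and output $y\in\mathbb R^p$. For a pair of solutions, $\Delta x$, $\Delta w$ and $\Delta y$ are the differences of their states, inputs and outputs. Time variables are integers. We write $a\oplus b:=\max\{a,b\}$, and a maximum over the empty set is zero. The $k$-fold composition of a function $\kappa$ is $\kappa^k$.

The class $\mathcal K$ consists of the continuous, strictly increasing functions $[0,\infty)\to[0,\infty)$ that vanish at zero, and $\mathcal K_\infty$ of the unbounded ones among them. We write $\beta\in\mathcal{KL}$ if $\beta(\cdot,k)\in\mathcal K$ for each integer $k\ge0$ and $\beta(r,\cdot)$ decreases strictly to zero for each $r>0$.

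Since (1) is time-invariant, a pair of solutions viewed from a time $s$ onwards is again a pair of solutions. Applying an estimate to this shifted pair is called *restarting* the estimate at $s$.

## III. Sample-based i-IOSS

We first recall the setting of [1].

**Definition 1 (i-IOSS).** System (1) is *i-IOSS* if there are $\beta\in\mathcal{KL}$ and $\gamma_1,\gamma_2\in\mathcal K$ such that every pair of solutions satisfies, for all $t\ge0$,

$$|\Delta x(t)|\le\beta(|\Delta x(0)|,t)\oplus\max_{0\le\tau<t}\gamma_1(|\Delta w(\tau)|)\oplus\max_{0\le\tau<t}\gamma_2(|\Delta y(\tau)|).\tag{2}$$

**Assumption 1 ($\mathcal K$-continuity).** There is $\alpha_h\in\mathcal K$ with $|h(x_1)-h(x_2)|\le\alpha_h(|x_1-x_2|)$ for all $x_1,x_2\in\mathbb R^n$.

**Definition 2 (Sampling set).** Let $\delta_1,\delta_2,\ldots\in\{0,1,\ldots,\delta_{\max}\}$ be such that the sets

$$K_i:=\{t^i_1,t^i_2,\ldots\},\qquad t^i_j:=\delta_i+\cdots+\delta_{i+j-1},$$

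are infinite. The family $K:=\{K_i: i\ge1\}$ is called a *sampling set*.

**Definition 3 (Sample-based i-IOSS).** System (1) is *sample-based i-IOSS* with respect to $K$ if there are $\bar\beta\in\mathcal{KL}$ and $\bar\gamma_1,\bar\gamma_2\in\mathcal K$ such that every pair of solutions satisfies, for all $K_i\in K$ and $t\ge0$,

$$|\Delta x(t)|\le\bar\beta(|\Delta x(0)|,t)\oplus\max_{0\le\tau<t}\bar\gamma_1(|\Delta w(\tau)|)\oplus\max_{\tau\in K_i,\,\tau<t}\bar\gamma_2(|\Delta y(\tau)|).\tag{3}$$

The following is the undiscounted half of the main result, [1, Thm. 1].

**Theorem 1.** *Let (1) be i-IOSS and satisfy Assumption 1, and let $K$ be a sampling set. Suppose there are $\gamma_w,\gamma_h\in\mathcal K$ and a time $t^*\ge0$ such that every pair of solutions satisfies*

$$|\Delta y(t)|\le\max_{0\le\tau<t}\gamma_w(|\Delta w(\tau)|)\oplus\max_{\tau\in K_i,\,\tau<t}\gamma_h(|\Delta y(\tau)|)\tag{4}$$

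*for all $K_i\in K$ and $t\ge t^*$. Then (1) is sample-based i-IOSS with respect to $K$.*

*Proof.* Collect all gains in the $\mathcal K$-function

$$\kappa(r):=r\oplus\beta(r,0)\oplus\gamma_1(r)\oplus\gamma_2\big(\alpha_h(r)\oplus\gamma_w(r)\oplus\gamma_h(r)\big).$$

Fix a pair of solutions, $K_i$ and $t$, and put

$$m:=\min\{t,t^*\},\qquad b:=\max_{0\le\tau<t}|\Delta w(\tau)|\oplus\max_{\tau\in K_i,\,\tau<t}|\Delta y(\tau)|.$$

For $0\le\tau<m$, restarting (2) at $\tau$ and using Assumption 1 gives $|\Delta x(\tau+1)|\le\kappa(|\Delta x(\tau)|\oplus b)$. Since $\kappa(r)\ge r$, iteration yields $|\Delta x(m)|\le\kappa^{t^*}(|\Delta x(0)|\oplus b)$.

For $m\le\tau<t$ we have $\tau\ge t^*$, so (4) gives $|\Delta y(\tau)|\le\gamma_w(b)\oplus\gamma_h(b)$. Restarting (2) at $m$, we obtain

$$|\Delta x(t)|\le\beta(|\Delta x(m)|,t-m)\oplus\kappa(b)\le\beta\big(\kappa^{t^*}(|\Delta x(0)|),t-m\big)\oplus\kappa^{t^*+1}(b).$$

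Hence (3) holds with

$$\bar\gamma_1=\bar\gamma_2:=\kappa^{t^*+1},\qquad\bar\beta(r,t):=(1+2^{-t})\,\beta\big(\kappa^{t^*}(r),(t-t^*)\oplus0\big),$$

where the factor $1+2^{-t}$ makes the decrease in $t$ strict. ∎

## IV. Sample-based time-discounted i-IOSS

In the discounted property, each input and each measurement is weighted according to its age.

**Definition 4 (Sample-based time-discounted i-IOSS [1]).** System (1) is *sample-based time-discounted i-IOSS* with respect to $K$ if there are $\bar\beta_x,\bar\beta_u,\bar\beta_y\in\mathcal{KL}$ such that every pair of solutions satisfies, for all $K_i\in K$ and $t\ge0$,

$$\begin{aligned}|\Delta x(t)|\le{}&\bar\beta_x(|\Delta x(0)|,t)\oplus\max_{0\le\tau<t}\bar\beta_u(|\Delta w(\tau)|,t-\tau-1)\\&\oplus\max_{\tau\in K_i,\,\tau<t}\bar\beta_y(|\Delta y(\tau)|,t-\tau-1).\end{aligned}\tag{5}$$

Either sample-based property is said to hold *on* a set $W$ of input sequences if its bound holds for all pairs of solutions with inputs in $W$. The set $W$ is *shift-invariant* if $w\in W$ implies $w(s+\cdot)\in W$ for all $s\ge0$. The set of all input sequences is an example.

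The idea of the next proof is that a state difference of a given size must be preceded, not long before, either by data of comparable size or by a larger state difference. We rescale sizes so that the growth in size pays for the time spent looking back.

**Theorem 2.** *Let $K$ be a sampling set and $W$ a shift-invariant set of input sequences. With respect to $K$, system (1) is sample-based i-IOSS on $W$ if and only if it is sample-based time-discounted i-IOSS on $W$.*

*Proof.* If (5) holds, then so does (3), with $\bar\beta=\bar\beta_x$, $\bar\gamma_1=\bar\beta_u(\cdot,0)$ and $\bar\gamma_2=\bar\beta_y(\cdot,0)$.

Conversely, assume (3). For each $\ell\in\mathbb Z$, choose an integer $N_\ell>\delta_{\max}$ with

$$\bar\beta(2^{\ell+1},N_\ell-\delta_{\max})\le2^{\ell-1}.\tag{6}$$

Choose $\varphi\in\mathcal K_\infty$ with

$$\varphi(2^{\ell+1})=2^{N_\ell}\varphi(2^\ell)\quad\text{for all }\ell\in\mathbb Z.\tag{7}$$

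Since $N_\ell\ge1$, such a function is obtained by setting $\varphi(0)=0$ and $\varphi(1)=1$, defining $\varphi$ at the other powers of two by (7), and interpolating linearly.

Fix a pair of solutions with inputs in $W$ and a set $K_i$. For $\tau\ge0$, let

$$e(\tau):=|\Delta x(\tau)|,\qquad d(\tau):=\begin{cases}\bar\gamma_1(|\Delta w(\tau)|)\oplus\bar\gamma_2(|\Delta y(\tau)|),&\tau\in K_i,\\ \bar\gamma_1(|\Delta w(\tau)|),&\tau\notin K_i.\end{cases}$$

We treat the initial condition as data arriving at time $-1$ by setting $d(-1):=\bar\beta(e(0),0)$ and $e(-1):=0$.

If $s=t^i_j$, then $s+K_{i+j}\subseteq K_i$, because $t^i_j+t^{i+j}_k=t^i_{j+k}$. The shifted inputs lie in $W$, so we may restart (3) at $s$ with the set $K_{i+j}$. This gives

$$e(t)\le\bar\beta(e(s),t-s)\oplus\max_{s\le\tau<t}d(\tau)\qquad\text{for all }s\in K_i,\ t\ge s.\tag{8}$$

*Part one: looking back.* Let $e(t)>0$, and choose $\ell$ with $2^{\ell-1}<e(t)\le2^\ell$. We show that some $\tau\ge-1$ satisfies

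$$t-N_\ell\le\tau<t\qquad\text{and}\qquad e(\tau)\oplus4d(\tau)>2^{\ell+1}.\tag{9}$$

If $t<N_\ell$, this follows from the bound $e(t)\le\max_{-1\le\tau<t}d(\tau)$, which is implied by (3).

If $t\ge N_\ell$, there is $s\in K_i$ with $t-N_\ell\le s\le t-N_\ell+\delta_{\max}<t$, because the sequence $0,t^i_1,t^i_2,\ldots$ is unbounded and has increments of at most $\delta_{\max}$. If (9) failed for all $\tau\in[s,t)$, we would have $e(s)\le2^{\ell+1}$ and $d\le2^{\ell-1}$ on $[s,t)$. Then (8) and (6) would give $e(t)\le2^{\ell-1}$, contrary to the choice of $\ell$.

*Part two: induction.* We prove by strong induction on $t\ge-1$ that

$$2^t\varphi(e(t))\le\max_{-1\le\tau<t}2^\tau\varphi(4d(\tau)).\tag{10}$$

This is trivial if $e(t)=0$, and in particular for $t=-1$. Otherwise, take $\ell$ and $\tau$ from part one. By (7) and (9),

$$2^t\varphi(e(t))\le2^{\tau+N_\ell}\varphi(2^\ell)=2^\tau\varphi(2^{\ell+1})\le2^\tau\varphi(e(\tau))\oplus2^\tau\varphi(4d(\tau)),$$

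and the induction hypothesis at $\tau$ yields (10).

The function $\rho(r,k):=\varphi^{-1}\big(2^{-k-1}\varphi(4r)\big)$ belongs to $\mathcal{KL}$, and (10) reads

$$e(t)\le\max_{-1\le\tau<t}\rho(d(\tau),t-\tau-1).$$

This is (5) with

$$\bar\beta_x(r,k):=\rho(\bar\beta(r,0),k),\qquad\bar\beta_u(r,k):=\rho(\bar\gamma_1(r),k),\qquad\bar\beta_y(r,k):=\rho(\bar\gamma_2(r),k).$$

These functions depend neither on the pair of solutions nor on $i$. ∎

The discounted half of the main result, [1, Thm. 3], now follows.

**Theorem 3.** *Under the hypotheses of Theorem 1, system (1) is sample-based time-discounted i-IOSS with respect to $K$.*

*Proof.* Apply Theorem 1, and then Theorem 2 with $W$ the set of all input sequences. ∎

**Remark 1.** The equivalence in [1, Thm. 4] requires, besides shift-invariance of $W$, that $h$ be $\mathcal K$-continuous and that pairs of solutions violating an incremental input-to-state bound exceed $\bar\beta$ within a uniform time [1, Ass. 2]. Theorem 2 removes both requirements.

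**Remark 2.** The construction in Theorem 2 preserves exponential decay. If $\bar\beta(r,k)=cr\lambda^k$ with $\lambda\in(0,1)$, we can take all $N_\ell$ equal to one integer $N>\delta_{\max}$ with $c\lambda^{N-\delta_{\max}}\le1/4$. Then $\varphi(r)=r^N$ satisfies (7), and $\rho(r,k)=4r\,2^{-(k+1)/N}$.

## V. Example

The following example, which is not needed for the proofs, shows why the window lengths $N_\ell$ must in general depend on the level $\ell$. Consider

$$x_a(t+1)=2x_a(t)+w(t),\qquad x_b(t+1)=\tanh x_b(t),\qquad y(t)=x_a(t),$$

with any sampling set for which $\delta_{\max}=5$.

Let $g(r):=2\tanh(r/2)$. Since $\tanh'$ is even and decreasing on $[0,\infty)$, we have $|\tanh u-\tanh v|\le g(|u-v|)$. Hence, for $t\ge1$,

$$|\Delta x(t)|\le g^t(|\Delta x(0)|)+|\Delta w(t-1)|+2|\Delta y(t-1)|.$$

As $g\in\mathcal K$ and $g(r)<r$ for $r>0$, the system is i-IOSS with $\beta(r,t)=3g^t(r)$, $\gamma_1(r)=3r$ and $\gamma_2(r)=6r$. Assumption 1 holds with $\alpha_h(r)=r$.

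For $t\ge6$, the last sampling instant $s<t$ satisfies $t-s\le5$, so

$$|\Delta y(t)|\le32|\Delta y(s)|+31\max_{0\le\tau<t}|\Delta w(\tau)|.$$

Thus (4) holds with $t^*=6$ and $\gamma_w(r)=\gamma_h(r)=63r$, and Theorem 3 applies.

Now compare the zero-input solutions starting at $(0,0)$ and at $(0,r)$. Their outputs coincide, so every $\bar\beta$ in (3) satisfies $\bar\beta(r,k)\ge\tanh^k(r)$, the $k$-th iterate of $\tanh$. For fixed $k$, we have $\tanh^k(r)/r\to1$ as $r\to0$. Condition (6) therefore forces $N_\ell\to\infty$ as $\ell\to-\infty$.

## VI. Conclusion

We gave a short proof of the sufficient condition of [1] for sample-based i-IOSS and its time-discounted version. The sampling condition (4) and the $\mathcal K$-continuity of $h$ enter only through the undiscounted bound. For sampling sets as in Definition 2, discounting then follows from that bound alone. An estimator design that needs the discounted property can therefore rely on any method that verifies the undiscounted one.
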